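# Streaming PCA in Adversarial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass principal component analysis when the samples come from the spiked covariance model but arrive in an order chosen by an adversary, who sees all the samples and knows the spike. Batch PCA is unaffected by the order. The known low-memory guarantees for this model do not survive it, and sorting the stream defeats the block-stochastic power method. We give an algorithm that recovers a rank-$k$ spike in $\mathbb R^p$ under every ordering rule. For fixed noise, spike strengths and accuracy, it uses $O(p\log p)$ samples and $\tilde O(kp)$ memory. Earlier guarantees for arbitrary order require memory of order $p^2$ in this regime. We also show that the order has a price, paid in the accuracy $\epsilon$. With nearly $p/\epsilon^2$ samples, the memory needed for one spike is $p\min(\epsilon^{-2},p)$ bits, up to arbitrarily small powers of $p$. In random order, $O(p)$ numbers suffice at every accuracy.

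## 1 Introduction

PCA depends on the data only through the empirical covariance, so it ignores the order of the samples. That matrix has $p^2$ entries. Mitliagkas, Caramanis and Jain [1] showed that in the spiked covariance model [2] it need not be formed: a block version of the power method finds the spike from about $p\log p$ samples while storing $O(kp)$ numbers.

The saving relies on every stretch of the stream being representative of the whole. Stored data are often sorted or grouped, and the sorting key may be related to the signal. The samples that carry the spike can then all come first. Other stretches can display strong spikes that cancel in the total.

This paper asks whether the guarantee of [1] needs random *order*, or only random *data*. We keep the statistical model and hand the order to an adversary. At fixed accuracy, random data are enough: $O(p\log p)$ samples and nearly linear memory still suffice. At high accuracy the two settings separate, and we determine the exponent of the separation.

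Section 2 reviews earlier work and Section 3 defines the model. Section 4.1 gives the basic algorithm, Section 4.2 improves its dependence on the accuracy by recursion, and Section 4.3 gives the matching lower bound. The results are theoretical, and we report no experiments.

## 2 Related Work

For independent arrivals, the guarantee of [1] has been sharpened and generalized, both for the noisy power method [3] and for Oja's algorithm [4, 5]. Dey [6] shows that Oja's algorithm needs order $p\log p$ samples even there. Extensions cover Markovian data [7] and slowly drifting covariance [8]. These results assume mixing or slow drift, and a sorted stream need not have either.

Sketches such as Frequent Directions [9] accept any data in any order. Their error scales with the sum of the tail eigenvalues, so in the spiked model their guarantees require order $p^2$ memory. Price and Xun [10] obtain near-linear memory in any order when the ratio of the top two eigenvalues is $\Omega(\log n\log p)$. Kacham and Woodruff [11] reduce this to $\Omega(\log^2p)$. In our rank-one problem the ratio is the constant $1+\sigma^{-2}$. At constant ratio, worst-case data require $\Omega(p^2)$ bits for small constant error [10]. The main model of [11], worst-case data in random order, is the reverse of ours.

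In online learning, Buzaglo, Garber, Hazan and Shamir [12] obtain nearly optimal regret with linear memory by randomizing Oja's step size. Low regret does not by itself locate a fixed direction, since the learner may profit from temporary spikes. Their analysis is the closest to ours. It bounds the product of the updates at complex step sizes, and uses determinants for rank $k$. Complex interpolation was used earlier to compare ordered products with sums in [13]. We run the complex iterations and deflate what they amplify. The deflation step is a randomized range finder [14], and we spend one independent copy per use, as in sketch switching [15].

The lower bounds of [16, 10] hide which part of the early stream will matter later. We use the same plan, but must carry it out by reordering alone, with the data exactly Gaussian. We then apply the Fisher information method of Barnes, Han and Özgür [17].

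To our knowledge, no earlier work recovers a spike in adversarial order with near-linear samples and subquadratic memory, or shows that the order alone raises the memory needed in this model.

## 3 Problem Formulation and Notation

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent with law $\mathcal N(0,\Sigma)$, where
$$\Sigma=AA^\top+\sigma^2I,\qquad A\in\mathbb R^{p\times k}.$$
The singular values of $A$ are $1=\lambda_1\ge\dots\ge\lambda_k>0$, and $U$ is an orthonormal basis of its range. Put $\nu=1+\sigma^2=\|\Sigma\|$ and $\hat\Sigma=\frac1n\sum_t\mathbf x_t\mathbf x_t^\top$. As in [1], the error of an orthonormal estimate $\hat U$ is $\mathrm{dist}(U,\hat U)=\|U_\perp^\top\hat U\|$.

An *ordering rule* chooses a permutation of the samples. It may be randomized, and may depend on $A$, on all the samples and on the description of the algorithm. It does not see the algorithm's random coins. The algorithm knows $p,n,k,\sigma,\lambda_k$ and the target accuracy, and reads the permuted samples once.

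We count memory in real numbers unless bits are specified. An *$s$-bit algorithm* has at most $2^s$ states between samples. Its transitions are arbitrary and may depend on the time and on its coins. Its output is a function of the final state and the coins.

Norms are Euclidean or spectral, and $\sigma_r(N)$ is the $r$-th largest singular value of $N$. The constant $C$ may change between occurrences.

A simple rule already defeats the method of [1].

**Proposition 1.** *Let $k=1$ and $A=\mathbf u$, fix $\sigma>0$, and sort the samples by decreasing $|\langle\mathbf x_t,\mathbf u\rangle|$. Run the block-stochastic power method with $T=\Theta(\log p)$ blocks of size $B=\Theta(p\log T)$, the orders used in [1] for fixed accuracy. Then its output $\mathbf q_T$ satisfies $\langle\mathbf q_T,\mathbf u\rangle\to0$ in probability.*

*Proof.* With probability tending to one, the last block has $|\langle\mathbf x_t,\mathbf u\rangle|\le4\sqrt\nu/T$ throughout. The output is proportional to $\sum_tc_t\mathbf x_t$ over that block, where $c_t=\langle\mathbf x_t,\mathbf q_{T-1}\rangle$. The component of this sum along $\mathbf u$ is at most $4\|\mathbf c\|\sqrt{\nu B}/T$.

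Sorting does not look at the components orthogonal to $\mathbf u$. So, given $\mathbf c$ and $\mathbf q_{T-1}$, the part of the sum orthogonal to both $\mathbf u$ and $\mathbf q_{T-1}$ is Gaussian with variance $\sigma^2\|\mathbf c\|^2$ in at least $p-2$ directions. Hence $\langle\mathbf q_T,\mathbf u\rangle^2=O_P(B/(pT^2))\to0$. ∎

## 4 Algorithm and Guarantees

When it assigns samples to $m$ blocks, the adversary has about $\log m$ bits of choice per sample. This can distort a few directions in each block. It cannot appreciably distort the average variance over a subspace of dimension much larger than $\log m$, chosen before the block begins. So only a few directions can outgrow the noise in an iteration that multiplies by the blocks.

Our algorithm repeatedly captures these directions, removes them from the iteration, and measures the covariance along them exactly from then on. We show that the part of the covariance that is never measured is small.

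For an accuracy $\delta\in(0,\frac12]$ and a depth $D\ge1$, set
$$\Lambda=\lceil\log p\rceil,\qquad Q=\lceil900\,\delta^{-1/D}\rceil,\qquad K=\lceil20D\log(\Lambda Q)\rceil,\qquad L=\Lambda Q,$$
$$m=K(\Lambda Q^2)^D,\qquad B=\lfloor n/m\rfloor,\qquad r_\ell=2kQ^\ell+64KQ^{2\ell}\quad(1\le\ell\le D).$$
Write $\kappa=\log(\delta^{-1}\log p)$, so that $K=O_D(\kappa)$. We have not optimized constants.

The memory will be $O(p\mathcal M)$, where $\mathcal M=(k+K)K^2\Lambda^DQ^{2D+3}$. If $\mathcal M\ge p$, we simply store $\hat\Sigma$. Otherwise, for $n\ge2p(\Lambda Q^2)^D$,
$$m<p,\qquad r_\ell<p,\qquad BK\ge p,\qquad \binom nB\le(2em)^B\le e^{BK/4}.\tag{1}$$

We cut the stream into $m$ blocks of size $B$ and store the fewer than $m$ leftover samples. For a set $\mathcal S$ of samples, let
$$F_{\mathcal S}=\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\mathbf x_t\mathbf x_t^\top,\qquad H_{\mathcal S}=\frac{F_{\mathcal S}-\sigma^2I}{\nu}.$$
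Write $F_b,H_b$ for the $b$-th block. We will compute a low-rank matrix $Z$, in factored form, such that
$$\Big\|\frac1m\sum_{b=1}^mH_b-Z\Big\|\le\delta.\tag{2}$$
The covariance estimate is then $\tilde\Sigma=\frac{mB}n(\sigma^2I+\nu Z)+\frac1n\sum_{\text{leftover}}\mathbf x_t\mathbf x_t^\top$.

### 4.1 Single-Level Case

> **Algorithm 1: Deflated Block Iteration**
>
> **Input:** real symmetric matrices $W_1,\dots,W_J$ with $J=TL$, a shift $a$, and a width $r$.
>
> 1. Let $\Omega=\{\sqrt{1+\beta}\,e^{2\pi \mathrm i l/(J+1)}:\ \beta=\pm1/Q,\ 0\le l\le J\}$.
> 2. Draw independent standard complex Gaussian matrices $G_1,\dots,G_T\in\mathbb C^{p\times r}$. Set $Y_{\omega,\tau}\leftarrow G_\tau$ for $\omega\in\Omega$ and $\tau\le T$. Start with matrices $V,S$ that have no columns.
> 3. For $j=1,\dots,J$, with $P_j=I-VV^\top$:
>    - $Y_{\omega,\tau}\leftarrow\big(I+(\omega-1)P_jW_jP_j\big)P_jY_{\omega,\tau}$ for all $\omega,\tau$.
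>    - $S\leftarrow S+(I-\frac12VV^\top)(W_j-aI)V$.
>    - If $j=\tau L$, append orthonormal columns to $V$ so that it also spans the real and imaginary parts of the columns of $Y_{\omega,\tau}$, for all $\omega$. Pad $S$ with zero columns.
>
> **Output:** $SV^\top+VS^\top$, in factored form.

Expanding $P_j$ shows that the output equals
$$\sum_j\big[(W_j-aI)-P_j(W_j-aI)P_j\big].\tag{3}$$
The algorithm stores $O(pJTr)$ numbers. It uses $W_j$ only by multiplying it with matrices known before step $j$, so these products can be accumulated one sample at a time.

For $D=1$, take $J=m$, $W_j=F_j/(9K\nu)$, $a=\sigma^2/(9K\nu)$ and $r=r_1$. Let $Z$ be $9K/J$ times the output.

#### 4.1.1 Analysis

**Theorem 2.** *Let $p\ge C$ and $n\ge Cp\log p/\delta^2$. The algorithm stores $O\big(p(k+\kappa)\kappa^2\delta^{-5}\log p\big)$ numbers. For every $A$ and every ordering rule, with probability at least $1-1/p$,*
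$$\|\tilde\Sigma-\hat\Sigma\|\le\nu\delta\qquad\text{and}\qquad\|\tilde\Sigma-\Sigma\|\le2\nu\delta .$$
*If $\delta=\epsilon\lambda_k^2/(4\nu)$ with $\epsilon\le1$, then on this event the top $k$ eigenvectors $\hat U$ of $\tilde\Sigma$ satisfy $\mathrm{dist}(U,\hat U)\le\epsilon$. The sample complexity is therefore*
$$n=O\!\left(\frac{(1+\sigma^2)^2\,p\log p}{\lambda_k^4\,\epsilon^2}\right).$$

*Proof.* There are three ingredients: (a) every block that the adversary can form is bounded; (b) no ordering lets an $r$-dimensional volume grow much faster than it would under pure noise; (c) under these two conditions, the unmeasured part of the sum is small.

To state them, define
$$N_0(\omega)=I,\qquad N_j(\omega)=\big(I+(\omega-1)P_jW_jP_j\big)P_jN_{j-1}(\omega).$$
Thus $Y_{\omega,\tau}=N_j(\omega)G_\tau$ after step $j$. For an $r$-subset $\mathcal I\subset[p]$, let $\Pi_j^{\omega,\mathcal I}$ be the orthogonal projector onto the span of the columns of $P_jN_{j-1}(\omega)$ indexed by $\mathcal I$. It depends only on the coins and on $W_1,\dots,W_{j-1}$.

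The following lemmas hold for every $D$, assuming (1). They are proved in the appendix.

- **Lemma 3.** *With probability at least $1-e^{-p/4}$, every $B$-subset $\mathcal S\subset[n]$ has $\|F_{\mathcal S}\|\le9K\nu$.*

- **Lemma 4.** *Fix $1\le m'\le m$ and $\ell\le D$. For $b\le m'$, let $\Phi_b$ be a fixed measurable function of $b-1$ sets of samples, with Hermitian values satisfying $0\preceq\Phi_b\preceq I$ and $\mathrm{Tr}\,\Phi_b\le r_\ell$. With probability at least $1-2e^{-7p/4}$, every sequence of disjoint $B$-subsets $\mathcal S_1,\dots,\mathcal S_{m'}$ satisfies*
$$\max_{j\le m'}\Big|\sum_{b\le j}\mathrm{Tr}(\Phi_bH_{\mathcal S_b})\Big|\le m'r_\ell Q^{-\ell},$$
*where $\Phi_b$ is evaluated on the samples in $\mathcal S_1,\dots,\mathcal S_{b-1}$.*

- **Lemma 5.** *Let $J,r<p$, $0\le a\le1$ and $aJ\le\Lambda Q^2$. Suppose the inputs of Algorithm 1 are independent of $G_1,\dots,G_T$. Outside an event of probability at most $8Jp^{-3}$, the following holds. If $0\preceq W_j\preceq I$ for all $j$, and*
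$$\Big|\sum_{i\le j}\mathrm{Tr}\big(\Pi_i^{\omega,\mathcal I}(W_i-aI)\big)\Big|\le r\Lambda Q\quad\text{for all }\omega,\mathcal I,j,\tag{4}$$
*then $\big\|\sum_jP_j(W_j-aI)P_j\big\|\le100\Lambda Q$.*

Lemma 3 gives $0\preceq W_j\preceq I$. Condition on the coins, and apply Lemma 4 with $\Phi_j=\Pi_j^{\omega,\mathcal I}$ for each of the at most $2p\cdot2^p$ pairs $(\omega,\mathcal I)$. The lemma covers all sequences of blocks, including the one the adversary chooses. Since $W_j-aI=H_j/(9K)$, the left side of (4) is at most $Jr/(9KQ)\le r\Lambda Q$.

Lemma 5 and (3) now give
$$\Big\|\frac1J\sum_jH_j-Z\Big\|=\frac{9K}J\Big\|\sum_jP_j(W_j-aI)P_j\Big\|\le\frac{900}Q\le\delta .$$
This is (2), so $\|\tilde\Sigma-\hat\Sigma\|\le\nu\delta$. By Fact A in Appendix A, $\|\hat\Sigma-\Sigma\|\le\nu\delta$ with probability at least $1-2e^{-p}$. The failure probabilities sum to less than $1/p$. The memory is $O(pJTr)=O(p\mathcal M)$.

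For the subspace, put $E=\tilde\Sigma-\Sigma$, so that $\|E\|\le\epsilon\lambda_k^2/2$. We have $(AA^\top+E)\hat U=\hat U\Delta$, where $\Delta$ is diagonal and $\Delta\succeq\frac12\lambda_k^2I$ by Weyl's inequality. Hence $U_\perp^\top\hat U=U_\perp^\top E\hat U\Delta^{-1}$, which has norm at most $\epsilon$. These eigenvectors lie in the span of the stored factors, so they can be computed within the same memory. ∎

### 4.2 General Depth-$D$ Case

One run of Algorithm 1 reduces the unmeasured part by a factor of order $Q$, at a memory overhead of order $Q^3$. It is cheaper to stack several runs with a smaller $Q$.

Arrange the blocks as the leaves of a tree of depth $D$. A node at level $\ell$ has $J_\ell$ children and uses the following parameters.

| Level | Children $J_\ell$ | Shift $a_\ell$ | Scale $\Gamma_\ell$ |
|---|---|---|---|
| $\ell=1$ | $K\Lambda Q^2$ | $\sigma^2/(9K\nu)$ | $9K$ |
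| $\ell\ge2$ | $\Lambda Q^2$ | $1/2$ | $2(900/Q)^{\ell-1}$ |

For a node $o$, let $H_o$ be the average of $H_b$ over the blocks below it. We split $H_o=Z_o+E_o$ into a stored part and a residual. At a leaf, $Z_o=0$. An internal node with children $j=1,\dots,J_\ell$ runs Algorithm 1 with fresh coins, shift $a_\ell$, width $r_\ell$ and inputs $W_j=a_\ell I+E_j/\Gamma_\ell$. Its split is
$$E_o=\frac1{J_\ell}\sum_jP_jE_jP_j,\qquad Z_o=\frac1{J_\ell}\sum_jZ_j+\frac{\Gamma_\ell}{J_\ell}(SV^\top+VS^\top).\tag{5}$$

One pass suffices. To form $E_jY$, the node accumulates $H_jY$ while child $j$ reads its samples, and subtracts $Z_jY$ when that child finishes. We take $Z=Z_{\rm root}$.

**Theorem 6.** *For each integer $D\ge1$ there is a constant $C_D$ with the following property. If $p\ge C_D$ and*
$$n\ge C_D\,p(\log p)^D/\delta^2,$$
*then the error bounds of Theorem 2 hold for every ordering rule, with probability at least $1-1/p$, using at most*
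$$C_D\,p(k+\kappa)\kappa^2(\log p)^D\,\delta^{-2-3/D}$$
*numbers. The same error bounds are achieved by an algorithm with $C_D\,kp\,\delta^{-2-5/D}(\log n)^{D+5}$ bits.*

The proof is in Appendix B.

### 4.3 The Price of Adversarial Order

The exponent $2$ cannot be lowered, even for a single spike and with unlimited computation.

**Theorem 7.** *For every $\sigma>0$ there is $C=C(\sigma)$ with the following property. Let $k=1$, $p\ge2$, $\rho\ge2$, $\epsilon\le\rho^{-C}$ and $n\le\rho p/\epsilon^2$. Suppose an $s$-bit algorithm achieves $\mathrm{dist}(\mathbf u,\hat{\mathbf u})\le\epsilon$ with probability at least $0.99$, for every unit spike $\mathbf u$ and every ordering rule. Then*
$$s\ge\rho^{-C}\,p\,\min(\epsilon^{-2},p).$$

The adversary splits the stream in two. The early part contains about $\min(\epsilon^{-2},p)$ weak correlations, all but one of them created by the ordering. The late part reveals which one is real, but says almost nothing about its direction. Appendix C gives the proof.

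Together, the last two theorems determine the memory exponent.

**Corollary 8.** *Fix $\sigma>0$, $0<c\le\frac12$ and $\gamma>0$. Let $k=1$ and $\epsilon=p^{-c}$, with $p$ large. In adversarial order, $p^{1+2c+\gamma}$ bits and $p\,\mathrm{polylog}(p)/\epsilon^2$ samples suffice for accuracy $\epsilon$. No algorithm achieves it with $p^{1+2c-\gamma}$ bits and $p^{1+o(1)}/\epsilon^2$ samples.*

*Proof.* Take $D>5c/\gamma$ in Theorem 6 and $\rho=p^{o(1)}$ in Theorem 7. ∎

In random order, $O(p)$ numbers suffice with $p\,\mathrm{polylog}(p)/\epsilon^2$ samples throughout this range [1, 4]. At $\epsilon=p^{-1/2}$, reordering alone raises the memory from linear to essentially quadratic.

**Remark.** We do not know whether the logarithmic memory overhead in Theorem 2 is necessary. We also leave open the case of an adversary who sees the algorithm's coins.

## Appendix A. Preliminaries

**Fact A** [18].

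- A real standard Gaussian $p\times B$ matrix has norm at most $\sqrt p+\sqrt B+t$ with probability at least $1-e^{-t^2/2}$.
- For $n\ge p$, we have $\|\hat\Sigma-\Sigma\|\le C\nu\sqrt{p/n}$ with probability at least $1-2e^{-p}$.
- If $X$ is centered and $\|X\|_{L^q}\le bq$ for all $q\ge2$, then $\mathbb Ee^{\lambda X}\le e^{(Cb\lambda)^2}$ for $|\lambda|\le1/(Cb)$.

**Fact B** (Bernstein's inequality [19, Ch. 11]). If $g(x)=\sum_dc_de^{\mathrm i\xi_dx}$ is a finite sum with real frequencies $|\xi_d|\le\Delta$, then $\sup_{\mathbb R}|g'|\le\Delta\sup_{\mathbb R}|g|$.

**Fact C** (van Trees inequality [20]). Let a scalar $v$ have an absolutely continuous prior density on an interval, vanishing at the endpoints, with Fisher information $\mathcal J_0$. Suppose the likelihood is absolutely continuous in $v$, with centered score and Fisher information $\mathcal J(v)$. Then every estimator satisfies $\mathbb E(\hat v-v)^2\ge1/(\mathcal J_0+\mathbb E\mathcal J(v))$.

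## Appendix B. Proof of Theorem 6

**Accuracy.** We show by induction that $\|E_o\|\le(900/Q)^\ell$ for every node at level $\ell\ge1$. At the root this is (2), and the error bounds follow as in Theorem 2.

Fix a node at level $\ell$. Its inputs satisfy $0\preceq W_j\preceq I$, by Lemma 3 if $\ell=1$ and by induction otherwise. They are independent of its own coins, and $a_\ell J_\ell\le\Lambda Q^2$.

It remains to check (4). Let $m_\ell=J_1\cdots J_\ell$ and $m_0=1$. Unrolling (5) gives, for child $j$,
$$E_j=\frac1{m_{\ell-1}}\sum_{b\text{ below }j}\Theta_bH_b\Theta_b^\top .$$
Here $\Theta_b$ is the product of the projectors in force during block $b$ at levels $\ell-1,\dots,1$.

Put $\Phi_b=\Theta_b^\top\Pi_j^{\omega,\mathcal I}\Theta_b$. Then $0\preceq\Phi_b\preceq I$ and $\mathrm{Tr}\,\Phi_b\le r_\ell$. Given all the coins, $\Phi_b$ depends only on the earlier blocks below our node. Lemma 4 with $m'=m_\ell$ therefore bounds the left side of (4) by
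$$\frac{m_\ell\,r_\ell Q^{-\ell}}{\Gamma_\ell m_{\ell-1}}=\frac{J_\ell r_\ell Q^{-\ell}}{\Gamma_\ell}\le r_\ell\Lambda Q .$$
Lemma 5 then gives $\|E_o\|\le100\Lambda Q\,\Gamma_\ell/J_\ell\le(900/Q)^\ell$.

The numbers of children, summed over all nodes, total at most $2m<2p$. So Lemma 5 fails somewhere with probability at most $16p^{-2}$. Lemma 4 is used at most $8p\cdot2^p$ times, and fails somewhere with probability at most $16pe^{-p}$.

**Memory.** Level $\ell$ has $(\Lambda Q^2)^{D-\ell}$ nodes. Each has $J\le K\Lambda Q^2$ and $T\le KQ$, and so holds $O(JTr_\ell)=O\big((k+K)K^2\Lambda Q^{2\ell+3}\big)$ columns. The total over all nodes is $O(\mathcal M)$ columns, as claimed.

**Bits.** Divide the samples by $\sqrt\nu$ and keep all stored numbers on the grid $2^{-w}\mathbb Z$. Round each sample's contribution to a running product *before* adding it. The state after a block then does not depend on the order within that block, as Lemma 4 requires.

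In place of $V$, store the rounded captured columns, and recompute $V$ and $P_j$ from them exactly within each transition. Define $W_j,N_j,E_o,Z_o$ by the exact formulas, using these projectors. All the independence properties used above are preserved.

Work on the events used above. By induction on the level, each stored $Z_o$ is within $p^{C_D}n2^{-w}$ of the exact one. Hence each product $W_jY$ is computed with error at most $p^{C_D}n2^{-w}(1+\|Y\|)$. When $0\preceq W_j\preceq I$, each update has norm at most $2$, and $\|G_\tau\|\le p^3$ on the event in the proof of Lemma 5. So the stored $Y_{\omega,\tau}$ is within $3^Jp^{C_D}n2^{-w}$ of $N_jG_\tau$.

At a capture, $P_{j+1}$ annihilates the stored matrix, so the same bound holds for $\|P_{j+1}N_jG_\tau\|$. Take $w=C_D(K\Lambda Q^2+\log n)$ with a large enough constant. This norm is then at most $p^{-3}e^{-J}$, which is all that Step 2 of Appendix E needs. No stored number exceeds $2^w$ on these events. Running with $\delta/2$ absorbs the rounding error in $\tilde\Sigma$. Multiplying the number of stored entries by $O(w)$ gives the stated number of bits. ∎

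## Appendix C. Proof of Theorem 7

Constants here depend only on $\sigma$. Since $\rho\ge2$, they can be absorbed into powers of $\rho$.

Divide the samples by $\sigma$, and put $\theta=\sigma^{-2}$, $\gamma=\theta/(1+\theta)$ and $\alpha=\frac12(1+\theta)^{-1/2}$. A sample has density $\varphi\mathcal L_{\mathbf u}$, where $\varphi$ is the standard Gaussian density and
$$\mathcal L_{\mathbf u}(\mathbf x)=\ell(\langle\mathbf u,\mathbf x\rangle),\qquad\ell(y)=2\alpha e^{\gamma y^2/2}\ge2\alpha .$$

**The instance.** Let $\eta=30\epsilon$, which we may assume is below any given constant. An integer $1\le R\le p/2$ and a threshold $t$ are chosen below. Put $d=p-R$ and write $\mathbf x=(\mathbf y,\mathbf z)\in\mathbb R^R\times\mathbb R^d$.

Draw $\mathbf v_1,\dots,\mathbf v_R\in\mathbb R^d$ with independent coordinates of density $\sqrt d\cos^2(\pi\sqrt d\,v/2)$ on $|v|\le d^{-1/2}$. Then $\|\mathbf v_j\|\le1$, and each coordinate has prior Fisher information $\pi^2d$. For a uniform index $i\in[R]$, the spike is
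$$\mathbf u=\mathbf u(i,\mathbf v_i)=(\mathbf e_i,\eta\mathbf v_i)/c,\qquad c=\sqrt{1+\eta^2\|\mathbf v_i\|^2}.$$

**The ordering rule.** Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ and $|\chi|\le\alpha/2$, equal to the identity on $[-\alpha/4,\alpha/4]$. Define
$$\psi(y)=\gamma y\,\ell(y)\mathbf 1\{|y|\le t\},\qquad\Psi=\max(1,\sup|\psi|),$$
$$h(\mathbf x)=\eta\sum_{j\le R}\psi(y_j)\langle\mathbf v_j,\mathbf z\rangle,\qquad g=\alpha+\chi(h).$$
Then $\alpha/2\le g\le3\alpha/2\le\frac34\mathcal L_{\mathbf u}$. Mark each sample *early* independently, with probability $g/\mathcal L_{\mathbf u}$. Present the early samples first and the rest afterwards, each group in its original order.

The symmetry $\mathbf z\mapsto-\mathbf z$ gives $\int\varphi g=\alpha$. So the marks are independent of $i$ and of $\mathbf v=(\mathbf v_1,\dots,\mathbf v_R)$. Given the marks, the samples are independent. Early samples have density $\varphi g/\alpha$, which does not depend on $i$. Late samples have density $\varphi(\mathcal L_{\mathbf u}-g)/(1-\alpha)$.

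Condition on the marks and on the algorithm's coins, and let $\mathsf M$ be its state after the early samples. The output is a function of $\mathsf M$ and the late samples. These are independent given $(i,\mathbf v)$, so their Fisher informations add.

**The late samples say little about $\mathbf v_i$.** Let $\nabla$ be the gradient in $\mathbf v_i$, and let $\mathbb E_{\mathbf u}$ refer to the unmarked law $\varphi\mathcal L_{\mathbf u}$. Since $\mathcal L_{\mathbf u}-g\ge\mathcal L_{\mathbf u}/4$ and $\alpha\le\frac12$, the Fisher information of one late sample has trace at most
$$8\,\mathbb E_{\mathbf u}\big\|\nabla\log\mathcal L_{\mathbf u}-\nabla g/\mathcal L_{\mathbf u}\big\|^2 .$$
The two terms are
$$\nabla\log\mathcal L_{\mathbf u}=\gamma\langle\mathbf u,\mathbf x\rangle\Big(\frac{\eta\mathbf z}c-\frac{\eta^2\langle\mathbf u,\mathbf x\rangle\mathbf v_i}{c^2}\Big),\qquad\frac{\nabla g}{\mathcal L_{\mathbf u}}=\xi\,\gamma\eta\,y_i\,\frac{\ell(y_i)}{\mathcal L_{\mathbf u}}\,\mathbf z .$$
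Here $\xi=\chi'(h)\mathbf 1\{|y_i|\le t\}\in[0,1]$. It equals $1$ outside the event $\mathcal B=\{|y_i|>t\}\cup\{|h|>\alpha/4\}$.

Put $X=1+|y_i|+|\langle\mathbf v_i,\mathbf z\rangle|$. Then $|\langle\mathbf u,\mathbf x\rangle-y_i|\le\eta X$ and $|\log(\ell(y_i)/\mathcal L_{\mathbf u})|\le\eta X^2$. The leading terms cancel outside $\mathcal B$, leaving
$$\big\|\nabla\log\mathcal L_{\mathbf u}-\nabla g/\mathcal L_{\mathbf u}\big\|\le C\eta(\eta+\mathbf 1_{\mathcal B})\,X^3e^{\eta X^2}(1+\|\mathbf z\|).$$
For small $\eta$, the eighth moment of $X^3e^{\eta X^2}$ is at most $C$. That of $1+\|\mathbf z\|$ is at most $Cp^4$. By Hölder's inequality, the trace is at most $C\eta^2p\big(\eta^2+\mathbb P_{\mathbf u}(\mathcal B)^{1/2}\big)$.

For $j\ne i$, the coordinate $y_j$ is symmetric and independent of all the others. So the cross terms in $\mathbb E_{\mathbf u}h^2$ vanish, and $\mathbb E_{\mathbf u}h^2\le(1+\theta)\eta^2\Psi^2R$. Thus
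$$\mathbb P_{\mathbf u}(\mathcal B)\le2e^{-t^2/(2+2\theta)}+C\eta^2\Psi^2R .$$
Since $n\eta^2\le900\rho p$, all the late samples together contribute a trace of at most
$$C_1\rho d^2\big(e^{-t^2/(4+4\theta)}+\eta\Psi\sqrt R\big),\tag{6}$$
where $C_1\ge1$ does not depend on $t$ or $R$. Choose
$$t^2=(4+4\theta)\log(4C_1\rho),\qquad R=\big\lfloor\min\big(p/2,\ (4C_1\rho\eta\Psi)^{-2}\big)\big\rfloor .$$
Then (6) is at most $d^2/2$, and $\Psi\le\rho^C$. The assumption on $\epsilon$ ensures $R\ge1$, and hence $R\ge\rho^{-C}\min(p,\epsilon^{-2})$.

**The state says little about a typical $\mathbf v_i$.** Take a unit direction $\boldsymbol\zeta=(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_R)$ for the full parameter $\mathbf v$. The score of one early sample in this direction is centered, and its absolute value is at most
$$\frac{2\eta}\alpha\Big|\sum_j\psi(y_j)\langle\boldsymbol\zeta_j,\mathbf z\rangle\Big| .$$
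Under $\varphi$ and given $\mathbf z$, Khintchine's inequality bounds the $L^q$ norm of the sum by $C\Psi\sqrt q\,(\sum_j\langle\boldsymbol\zeta_j,\mathbf z\rangle^2)^{1/2}$. The last factor has $L^q$ norm at most $C\sqrt q$, by Minkowski's inequality. The early density is at most $\frac32\varphi$, so the score has $L^q$ norm at most $C\eta\Psi q$.

Let $\mathbf S$ be the total score of the early samples, and put $n_0=\rho p/\epsilon^2$. By Fact A, with $b=C\eta\Psi$,
$$\mathbb Ee^{\lambda\langle\boldsymbol\zeta,\mathbf S\rangle}\le e^{n_0b^2\lambda^2}\qquad(|\lambda|\le1/b).$$
A successful algorithm has $s\ge1$. If $s>n_0$ the theorem holds, so assume $s\le n_0$.

For a state $\mu$ of probability $q_\mu$, take $\boldsymbol\zeta$ along $\mathbb E[\mathbf S\mid\mathsf M=\mu]$ and $\lambda=\sqrt{s/n_0}/b$. Jensen's inequality gives
$$\big\|\mathbb E[\mathbf S\mid\mathsf M=\mu]\big\|\le b\sqrt{n_0/s}\,\big(s+\log(1/q_\mu)\big).$$
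There are at most $2^s$ states, so $\mathbb P(\log(1/q_{\mathsf M})>s+x)\le e^{-x}$. The Fisher information of $\mathsf M$ about $\mathbf v$ therefore has trace
$$\mathbb E\big\|\mathbb E[\mathbf S\mid\mathsf M]\big\|^2\le Cb^2n_0s\le C_2\Psi^2\rho ps .$$
The law of $\mathsf M$ does not depend on $i$. So the trace of its information about $\mathbf v_i$, averaged over $i$, is at most $C_2\Psi^2\rho ps/R$.

**Conclusion.** Suppose this last quantity is at most $d^2/2$. Apply Fact C to each coordinate of $\mathbf v_i$, conditionally on $i$, the other coordinates of $\mathbf v$, the marks and the coins. By convexity of $x\mapsto1/x$, every estimator based on $i$ and the output satisfies
$$\mathbb E\|\hat{\mathbf v}-\mathbf v_i\|^2\ge\frac{d^2}{\pi^2d^2+d^2/2+d^2/2}>0.09 .$$

Now let $\hat{\mathbf v}$ minimize $\mathrm{dist}(\hat{\mathbf u},\mathbf u(i,\cdot))$ over the unit ball. On that ball,
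$$\mathrm{dist}\big(\mathbf u(i,\mathbf a),\mathbf u(i,\mathbf a')\big)\ge\eta\|\mathbf a-\mathbf a'\|/(1+\eta^2).$$
So whenever the algorithm succeeds, $\|\hat{\mathbf v}-\mathbf v_i\|\le2\epsilon(1+\eta^2)/\eta\le0.1$. The mean squared error is then at most $0.01+4\cdot0.01=0.05$, a contradiction. Hence
$$s>\frac{Rd^2}{2C_2\Psi^2\rho p}\ge\rho^{-C}p\min(\epsilon^{-2},p).\qquad∎$$

## Appendix D. Proofs of Lemmas 3 and 4

*Lemma 3.* Fix $\mathcal S$ and apply Fact A with $t=\sqrt{BK}$. Since $p\le BK$,
$$\|F_{\mathcal S}\|\le\nu(2\sqrt K+1)^2\le9K\nu$$
except with probability $e^{-BK/2}$. By (1), a union bound over $\mathcal S$ leaves a failure probability of at most $e^{-BK/4}\le e^{-p/4}$. ∎

*Lemma 4.* Write $r=r_\ell$ and fix the sequence of subsets. Replacing $\Phi_b$ by its real part changes neither the traces nor the hypotheses. Write $\mathbf x_t=\Sigma^{1/2}\mathbf g_t$ and $\Phi_b'=\Sigma^{1/2}\Phi_b\Sigma^{1/2}/\nu$. Then $0\preceq\Phi'_b\preceq I$, $\mathrm{Tr}\,\Phi'_b\le r$, and
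$$\mathrm{Tr}(\Phi_bH_{\mathcal S_b})=\frac1B\sum_{t\in\mathcal S_b}\big(\mathbf g_t^\top\Phi'_b\mathbf g_t-\mathrm{Tr}\,\Phi'_b\big)+\frac{\mathrm{Tr}(A^\top\Phi_bA)}\nu .$$
The last term lies in $[0,k]$.

Given the earlier subsets, the summands are independent centered Gaussian quadratic forms. Each has moment generating function at most $e^{2\lambda^2r}$ for $|\lambda|\le\frac14$. Apply the maximal inequality for nonnegative supermartingales with $\lambda=\pm\sqrt{K/r}$. It shows that all partial sums of these $m'B$ summands are at most $4m'B\sqrt{rK}$ in absolute value, except with probability $2e^{-2m'BK}$.

By (1), there are at most $e^{m'BK/4}$ sequences of subsets, so the total failure probability is at most $2e^{-7p/4}$. Finally, $k+4\sqrt{rK}\le rQ^{-\ell}$ by the definition of $r_\ell$. ∎

## Appendix E. Proof of Lemma 5

For $x\in[0,1]$, convexity gives $|1-x+x\omega|^2\le1+(|\omega|^2-1)x$. So if $0\preceq W\preceq I$ and $|\omega|^2=1+\beta$, then
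$$\big(I+(\omega-1)W\big)^*\big(I+(\omega-1)W\big)\preceq I+\beta W.\tag{7}$$
In Steps 1–3, fix $\omega\in\Omega$, with its $\beta=\pm1/Q$.

**Step 1: few directions outgrow the noise.** Let $\mathcal V_j(\mathcal I)$ be the Gram determinant of the columns of $N_j$ indexed by $\mathcal I$. Projection does not increase a Gram determinant. Hence (7) and $1+x\le e^x$ give
$$\mathcal V_j(\mathcal I)\le\mathcal V_{j-1}(\mathcal I)\exp\big(\beta\,\mathrm{Tr}(\Pi_j^{\omega,\mathcal I}W_j)\big).$$
If $\mathcal V_j(\mathcal I)\ne0$, all these projectors up to step $j$ have rank $r$. So (4) gives $\mathcal V_j(\mathcal I)\le e^{r(\beta aj+\Lambda)}$.

The sum of $\mathcal V_j(\mathcal I)$ over the at most $p^r$ sets $\mathcal I$ is the $r$-th elementary symmetric function of the squared singular values of $N_j$. It is at least $\sigma_r(N_j)^{2r}$. Therefore
$$\sigma_r(N_j)^2\le e^{\beta aj+2\Lambda}.\tag{8}$$

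**Step 2: those directions are captured.** Let $j=\tau L<J$. The matrix $N=N_j$ depends only on the inputs and on $G_1,\dots,G_{\tau-1}$, so it is independent of $G=G_\tau$. Let $\Xi$ hold its top $r$ right singular vectors. Then $G'=\Xi^*G$ is an $r\times r$ standard complex Gaussian matrix.

By Markov's inequality, $\|G\|\le p^3$ except with probability $p^{-4}$. The squared distance from a column of $G'$ to the span of the others is a standard exponential variable, and $\|G'^{-1}\|_F^2$ is the sum of the reciprocals of these variables. So $\|G'^{-1}\|\le p^3$ except with probability $rp^{-5}\le p^{-4}$. Over all $(\omega,\tau)$, these exceptions have probability at most $4(J+1)Tp^{-4}\le8Jp^{-3}$. They form the exceptional event of the lemma.

Put $N''=N(I-\Xi\Xi^*)$, so that $\|N''\|\le\sigma_r(N)$. The identity $N=N''+(NG-N''G)G'^{-1}\Xi^*$ gives
$$\|P_{j+1}N\|\le(1+p^6)\,\sigma_r(N)+p^3\|P_{j+1}NG\| .$$
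The last term is zero by the capture step. With rounding it is at most $e^{-J}\le e^{\beta aj/2}$. In either case, (8) and $2+p^6\le e^{7\Lambda}$ give
$$\|P_{j+1}N_j\|^2\le e^{\beta aj+16\Lambda}.$$
This also holds at $j=0$. By (7), the next $L$ steps multiply the squared norm by at most $e^{L/Q}=e^\Lambda$. Since $|\beta aL|\le\Lambda$,
$$\|N_{\tau L}\|^2\le e^{\beta a\tau L+18\Lambda}\qquad(1\le\tau\le T).\tag{9}$$

**Step 3: the full product is bounded.** Put $\tilde W_j=P_jW_jP_j+a(I-P_j)$, so that $0\preceq\tilde W_j\preceq I$. Holding the realized projectors fixed, define the matrix polynomial
$$M(\omega)=\big(I+(\omega-1)\tilde W_J\big)\cdots\big(I+(\omega-1)\tilde W_1\big).$$
On a direction that has been captured, each later factor acts as the scalar $b=1+(\omega-1)a$, and $|b|^2\le e^{\beta a}$. Thus
$$M(\omega)=N_J+\sum_{\tau=1}^{T-1}b^{\,J-\tau L}(P_{\tau L}-P_{\tau L+1})N_{\tau L}.$$
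The $T\le e^\Lambda$ terms have mutually orthogonal ranges. By (9),
$$\|M(\omega)\|^2\le e^{\beta aJ+19\Lambda}\qquad(\omega\in\Omega).\tag{10}$$

**Step 4: from the product to the sum.** For a real unit vector $\mathbf v$, write $f(\omega)=\mathbf v^\top M(\omega)\mathbf v=\sum_{d=0}^Jf_d\omega^d$. By (7), $|f|\le1$ on the unit circle. Also $f(1)=1$, and
$$\sum_d(d-aJ)f_d=f'(1)-aJ=\mathbf v^\top\Big(\sum_jP_j(W_j-aI)P_j\Big)\mathbf v.\tag{11}$$

Discrete Fourier inversion on each circle of $\Omega$, together with (10), gives $|f_d|^2(1+\beta)^d\le e^{\beta aJ+19\Lambda}$. Choose $\beta$ with the sign of $d-aJ$. We have $\beta-\log(1+\beta)\le\beta^2$, $|\log(1+\beta)|\ge|\beta|/2$ and $aJ\beta^2\le\Lambda$. It follows that
$$|f_d|^2\le\exp\Big(20\Lambda-\frac{|d-aJ|}{2Q}\Big).$$

So $|f_d|\le p^{-2}$ whenever $|d-aJ|>48\Lambda Q$. Since $J<p$, these terms contribute at most $1$ to $|f|$ on the unit circle, and at most $1$ in absolute value to (11). The remaining terms form
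$$g(x)=\sum_{|d-aJ|\le48\Lambda Q}f_d\,e^{\mathrm i(d-aJ)x},$$
which is bounded by $2$ on $\mathbb R$. Fact B gives $|g'(0)|\le96\Lambda Q$. Hence (11) is at most $96\Lambda Q+1\le100\Lambda Q$ in absolute value, for every unit vector $\mathbf v$. ∎
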